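\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\alg}{$\mathsf{DIAMOND}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\varrho}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}

\title{What Gradient Tracking Buys: Tight Complexities of Momentum Alone
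in Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \alg{} algorithm for decentralized bilevel optimization combines
recursive momentum with gradient tracking, and finds an
$\epsilon$-stationary solution in $\tO(\epsilon^{-3/2})$ samples and
rounds. Tracking doubles the size of every message, so it matters whether
the momentum-only variant, M-SGD, would do as well. We determine the
complexity of M-SGD on a fixed network up to logarithmic factors.
We show that:
i) under the assumptions made for \alg, it is
$\tilde\Theta(\epsilon^{-2})$, so momentum gains nothing over plain
decentralized SGD, which we prove attains this bound with no heterogeneity
assumption;
ii) if the local objectives are bounded below and links fail with
probability $q$, it is
$\tilde\Theta(\epsilon^{-3/2}+\sqrt q\,\epsilon^{-2})$, so tracking can be
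dropped on reliable links, but not once $q$ is well above $\epsilon$;
iii) \alg{} keeps its $\tO(\epsilon^{-3/2})$ complexity in all these cases.
The lower bounds hold for arbitrary deterministic schedules of bounded
step-sizes and momentum coefficients, and apply to all iterates at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized bilevel optimization, $m$ agents on a connected graph
$\mathcal G=(\mathcal N,\mathcal L)$ share an upper-level variable, while
each keeps its own lower-level problem:
\begin{align}\label{eq:prob}
&\min_{\x}\ l(\x)=\frac1m\sum_{i=1}^m l_i(\x),\quad
l_i(\x)=\E f_i(\x,\y_i^*(\x);\xi_i),\nonumber\\
&\text{s.t. }\ \y_i^*(\x)=\arg\min_{\y}\ \E g_i(\x,\y;\zeta_i).
\end{align}
Multi-agent meta-learning and hyper-parameter tuning have this form.
Qiu et al.~\cite{diamond} solve Problem~\eqref{eq:prob} with \alg, a
single-loop method built from consensus, recursive momentum and gradient
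tracking.

Their experiments include two reduced methods. M-SGD omits tracking, and
decentralized SGD (D-SGD) omits momentum as well. Both send one vector per
round where \alg{} sends two, and neither is analyzed there. One might
expect the two ingredients to have separate jobs, with momentum handling
sampling noise and tracking handling heterogeneity. We ask:
\emph{does momentum still improve the complexity exponent when tracking is
removed?} Two issues have to be resolved:

\begin{itemize}
\item \emph{No Bound on Heterogeneity:} The assumptions of~\cite{diamond}
let $\nabla l_i-\nabla l$ grow without limit, and only the average $l$ is
bounded below. The usual guarantees for methods without tracking do not
cover this setting.

\item \emph{Motion Creates Noise:} Recursive momentum evaluates one sample
at two consecutive \emph{local} iterates, so every local movement adds
variance. Without tracking, the agents settle at different points. These
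points move whenever the step-size changes or a link fails, even if the
network average stands still.
\end{itemize}

Our results, collected in Table~\ref{tab}, are the following:

\begin{itemize}
\item Under the assumptions of~\cite{diamond}, D-SGD needs only
$\tO(\epsilon^{-2})$ rounds, and no deterministic schedule with bounded
step-sizes makes M-SGD faster in the worst case. With the step-sizes
$(\omega+t)^{-1/3}$ used for \alg, both methods can diverge.

\item If the local objectives are bounded below, M-SGD matches the exponent
of \alg{} with half the payload. This is fragile: link failures of
probability $q$ add exactly $\tilde\Theta(\sqrt q\,\epsilon^{-2})$ rounds.

\item \alg{} needs $\tO(\epsilon^{-3/2})$ rounds for every $q\le1/2$, with
no heterogeneity assumption. In the two hard regimes, it is therefore
tracking that allows momentum to work.
\end{itemize}

\begin{table}[t]
\caption{Sample and communication complexities with the best schedules.
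The lower bounds in the first column assume $\lambda_2(\M)\ge0$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & Assumption~\ref{as:base} & Assumptions~\ref{as:base} and~\ref{as:het}\\
 & $q=0$ & $0\le q\le 1/2$\\
\hline
D-SGD & $\tilde\Theta(\epsilon^{-2})$ & $\tilde\Theta(\epsilon^{-2})$\\
M-SGD & $\tilde\Theta(\epsilon^{-2})$ &
$\tilde\Theta(\epsilon^{-3/2}+\sqrt q\,\epsilon^{-2})$\\
\alg & $\tO(\epsilon^{-3/2})$~\cite{diamond} & $\tO(\epsilon^{-3/2})$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model}
and~\ref{sec:alg} describe the model and the algorithms.
Section~\ref{sec:theory} states and proves the results, and
Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Three lines of work bear on our question.

\smallskip
\textbf{1) Momentum-Based Methods:}
The recursive estimator is STORM~\cite{storm}. SUSTAIN~\cite{sustain}
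applies it to both levels of a bilevel problem. The decentralized
single-level methods of~\cite{gthsgd,gtstorm} reach the exponent $3/2$, as
does \alg, and all three use tracking. For bilevel methods without this
estimator, Niu et al.~\cite{lopa} give $\mathcal O(\epsilon^{-2})$ bounds
with and without tracking, the latter under bounded heterogeneity. The
spectral dependence of stochastic gradient tracking is studied
in~\cite{spectral}. We know of no earlier tight bound for recursive
momentum without tracking.

\smallskip
\textbf{2) Decentralized SGD and Heterogeneity:}
Non-convex analyses of D-SGD typically bound the gradient dissimilarity by
a constant~\cite{lian}, or by a constant plus a multiple of
$\|\nabla l\|^2$~\cite{koloskova}. The deterministic analysis
in~\cite{zengyin} takes the local objectives to be coercive. We need none
of these conditions for D-SGD. Instead, we control heterogeneity by the
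distance travelled. Noise that grows with this distance is studied for a
single agent in~\cite{bg,wu}. Our treatment of the lower level of D-SGD
uses the smoothness of $\y_i^*$, an idea from~\cite{alset}.

\smallskip
\textbf{3) Lower Bounds:}
The exponent $3/2$ is optimal over all algorithms under mean-square
smoothness~\cite{arjevani}, and up to logarithms when every sample is
smooth~\cite{reuse}. Such results cannot separate M-SGD from \alg.
Koloskova et al.~\cite{koloskova} show that heterogeneity slows
constant-step D-SGD on strongly convex problems. Closest to our proof is
the lower bound of Drori and Shamir~\cite{drori} for SGD. We borrow their
idea of letting one coordinate descend at a constant slope while noise in
fresh directions raises the objective. Their noise direction is prescribed
for each iteration. Here the samples must be identically distributed and
smooth, and the algorithm has a momentum schedule designed to cancel their
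noise.

\section{System Model and Problem Formulation}\label{sec:model}

Let $m\ge2$. The weight matrix $\M$ is symmetric and doubly stochastic. Its
entries are positive on the diagonal and on the links, and zero elsewhere.
Write $M_{\min}$ for its smallest positive entry, $\lambda_2$ for its
second largest eigenvalue, and $\lambda<1$ for its second largest
eigenvalue magnitude. By interlacing, $\lambda_2\ge0$ whenever $\mathcal G$
is not complete. The weights in the experiments of~\cite{diamond} always
have $\lambda_2\ge 1/3$.

In each round, each link fails independently with probability
$q\in[0,1/2]$, and its weight goes to the self-loops of its two endpoints.
Call the resulting matrix $\M_t$. The setting of~\cite{diamond} is $q=0$.

Symbols without an agent index are stacked over the agents, a bar denotes
the average, and $\Pi$ subtracts the average from each block. We have
$\|\M_t\|\le1$, and $\M_t=\M$ with probability $(1-q)^{|\mathcal L|}$.
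Hence, for some $\rho>0$ depending only on $\M$ and every fixed $\z$,
\begin{equation}\label{eq:mix}
\begin{aligned}
\E\|\M_t\Pi\z\|^2&\le(1-\rho)^2\|\Pi\z\|^2,\\
\E\|\M_t-\M\|^2&\le4|\mathcal L|q .
\end{aligned}
\end{equation}

\begin{definition}[Complexity]
With local iterates $\x_{i,t},\y_{i,t}$, the metric of~\cite{diamond} is
\[
\mathfrak M_t=\|\nabla l(\bar\x_t)\|^2+\|\Pi\x_t\|^2
+\sum_i\|\y_{i,t}-\y_i^*(\x_{i,t})\|^2 .
\]
The complexity of a method is the least $T$ for which some schedule gives
$\frac1T\sum_{t<T}\E\mathfrak M_t\le\epsilon$ on all instances with given
problem constants.
\end{definition}

Every method below evaluates $\mathcal O(1)$ stochastic estimators per
agent and round. So $T$ measures both samples and communication.

\section{The \alg{} Algorithm and Its Reductions}\label{sec:alg}

The methods use the hypergradient estimator of~\cite{ghadimi,sustain}:
\begin{multline*}
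\hat\nabla f_i(\x,\y;\bar\xi)=\nabla_\x f_i(\xi)
-\frac K{L_g}\nabla^2_{\x\y}g_i(\zeta^0)\\
\times\prod_{j=1}^{k}\Big(\I-\frac{\nabla^2_{\y\y}g_i(\zeta^j)}{L_g}\Big)
\nabla_\y f_i(\xi).
\end{multline*}
All derivatives are taken at $(\x,\y)$, $L_g$ is the Lipschitz constant of
$\nabla_\y g_i$, and $\bar\xi$ collects the independent samples and a
uniform $k\in\{0,\dots,K-1\}$. All agents start at the same point.

\smallskip
\textbf{1) Local Estimation:} With fresh samples, independent across agents
and of the links, agent $i$ forms
\begin{align*}
\p_{i,t}={}&\hat\nabla f_i(\x_{i,t},\y_{i,t};\bar\xi_{i,t})
+(1-\eta_t)\big(\p_{i,t-1}\\
&\qquad-\hat\nabla f_i(\x_{i,t-1},\y_{i,t-1};\bar\xi_{i,t})\big).
\end{align*}
It forms $\bv_{i,t}$ in the same way from $\nabla_\y g_i$, with coefficient
$\gamma_t$, and sets $\y_{i,t+1}=\y_{i,t}-\beta_t\bv_{i,t}$. Throughout we
take $\eta_0=\gamma_0=1$, so the first estimates are plain stochastic
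gradients.

\smallskip
\textbf{2) Update with Tracking:} With $\bu_{-1}=\p_{-1}=\mathbf 0$,
\alg{} uses
\[
\bu_t=\M_t\bu_{t-1}+\p_t-\p_{t-1},\quad
\x_{t+1}=\M_t\x_t-\alpha_t\bu_t .
\]

\textbf{3) Update without Tracking:} M-SGD uses
\[
\x_{t+1}=\M_t\x_t-\alpha_t\p_t .
\]
D-SGD is M-SGD with $\eta_t=\gamma_t=1$. In all three methods,
$\bar\x_{t+1}=\bar\x_t-\alpha_t\bar\p_t$.

\section{Theoretical Performance Analysis}\label{sec:theory}

Without tracking, agent $i$ is displaced from the average by roughly the
step-size times its gradient dissimilarity. We first describe informally
the three effects that organize the analysis.

\smallskip
\textbf{a) Drift:} Gradients taken at the displaced points push the average
toward regions of greater heterogeneity. The total push is governed by
$\sum_t\alpha_t\alpha_{t-1}$.

\smallskip
\textbf{b) Jitter:} A change of step-size moves the displaced points, and
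momentum turns this movement into noise of total size
$\sum_t(\alpha_t-\alpha_{t-1})^2$. Since
\begin{equation}\label{eq:dich}
\alpha_t^2\le2\alpha_t\alpha_{t-1}+(\alpha_t-\alpha_{t-1})^2,
\end{equation}
no schedule avoids both effects.

\smallskip
\textbf{c) Link Failures:} These cause jitter of size $q\sum_t\alpha_t^2$
even when the step-size is constant.

\subsection{Main Convergence Results}

The first assumption is the setting of~\cite{diamond}.

\begin{assumption}[Objectives]\label{as:base}
For every agent and every sample:
1) $\nabla f_i$ is Lipschitz and $\nabla_\y f_i$ is bounded;
2) $g_i$ is twice continuously differentiable and $\mu_g$-strongly convex
in $\y$, and $\nabla_\y g_i$, $\nabla^2_{\x\y}g_i$, $\nabla^2_{\y\y}g_i$
are Lipschitz.
The constants are uniform. The stochastic gradients $\nabla_\x f_i$ and
$\nabla_\y g_i$ have bounded variance, and $l^*=\inf l>-\infty$.
\end{assumption}

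\begin{assumption}[Controlled Heterogeneity]\label{as:het}
For some $C_h$ and all $\x$,
$\frac1m\sum_i\|\nabla l_i(\x)\|^2\le C_h(1+l(\x)-l^*)$.
\end{assumption}

An $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le2L(F-\inf F)$. So
Assumption~\ref{as:het} holds if every $l_i$ is bounded below, and also if
every $\nabla l_i-\nabla l$ is bounded.

\begin{lemma}[Refs.~\cite{ghadimi,ttsa,sustain,alset}]\label{lem:known}
Under Assumption~\ref{as:base}, there are $K=\mathcal O(\log T)$ and
$L=\mathrm{polylog}(T)$, with $L\ge L_g$, such that:
1) $\nabla l_i$, $\y_i^*$ and $\nabla\y_i^*$ are $L$-Lipschitz;
2) $\hat\nabla f_i$ and the stochastic $\nabla_\y g_i$ have variance at
most $L^2$ and are $L$-Lipschitz in mean square; and
3) $\|\E\hat\nabla f_i(\x,\y;\bar\xi)-\nabla l_i(\x)\|
\le L\|\y-\y_i^*(\x)\|+1/T$.
\end{lemma}

We use this $K$. The notation $\tO$ hides powers of $\log T$ and constants
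that depend on $\M$, the assumptions and the initial quantities
$l(\bar\x_0)-l^*$, $\|\nabla l_i(\bar\x_0)\|$ and
$\|\y_{i,0}-\y_i^*(\bar\x_0)\|$.

\begin{theorem}[Upper Bounds]\label{thm:up}
Let Assumption~\ref{as:base} hold, $T\ge2$ and $q\in[0,1/2]$. For a
suitable $\Lambda=\mathrm{polylog}(T)$, use constant step-sizes $\alpha$
and $\beta=\Lambda\alpha$.

(a) D-SGD with $\alpha=\Lambda^{-2}T^{-1/2}$ satisfies
\[
\frac1T\sum_{t<T}\E\mathfrak M_t=\tO(T^{-1/2}).
\]

(b) For \alg{} put $\hat q=0$. For M-SGD put $\hat q=q$ and add
Assumption~\ref{as:het}. Choose
\begin{gather*}
\alpha=\Lambda^{-2}\big/\max\{T^{1/3},\hat q^{1/4}T^{1/2}\},\quad
\eta=\Lambda^4\alpha^2+\alpha\sqrt{\hat q},\\
\eta_t=\gamma_t=\max\{\eta,1/(t+1)\}.
\end{gather*}
Then
\[
\frac1T\sum_{t<T}\E\mathfrak M_t
=\tO\big(T^{-2/3}+\hat q^{1/4}T^{-1/2}\big).
\]
\end{theorem}

Our main result matches these bounds. It uses only the stationarity error
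of the average, so neither selecting the best iterate nor averaging across
the agents at the end can help.

\begin{theorem}[Lower Bounds]\label{thm:low}
For every $\M$ there is $c>0$ with the following property. Fix $T\ge2$,
any deterministic $\alpha_t,\eta_t\in[0,1]$ with $\eta_0=1$, and any
$\beta_t,\gamma_t$. In each case below there is an instance satisfying
Assumption~\ref{as:base} on which M-SGD has
\[
\min_{0\le t\le T}\|\nabla l(\bar\x_t)\|^2\ge c\,\epsilon_T
\]
with probability at least $0.9$:

(a) $\epsilon_T=T^{-1/2}$, if $q=0$ and $\lambda_2\ge0$;

(b) $\epsilon_T=T^{-2/3}+q^{1/4}T^{-1/2}$, for any $q\in[0,1/2]$;

(c) $\epsilon_T=T^{-1/2}$, for any $q\in[0,1/2]$, if $\eta_t\equiv1$.

\noindent
The instances have $\mu_g=1$, and their other problem constants and initial
quantities are bounded by an absolute constant. In (b) and (c) they also
satisfy $l_i\ge0$ and $\|\nabla l_i-\nabla l\|\le1$.
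\end{theorem}

The two theorems give Table~\ref{tab}. For the usual monotone schedules,
drift alone is enough, so larger batches do not help either.

\begin{corollary}[Exact Gradients]\label{cor}
Let $q=0$ and $\lambda_2\ge0$.

(a) If $\alpha_t$ is non-increasing, Theorem~\ref{thm:low}(a) holds on a
noiseless instance with two upper-level variables.

(b) If $\alpha_t=(\omega+t)^{-1/3}$ with $\omega\ge1$, there is a noiseless
instance satisfying Assumption~\ref{as:base} on which M-SGD and D-SGD have
$\mathfrak M_t\ge\exp(\Omega(t^{1/3}))$ as $t\to\infty$.
\end{corollary}

\subsection{Proof of the Upper Bounds}

Here $\lesssim$ and $\mathcal O$ hide factors that are polynomial in $L$
and otherwise independent of $T,q,\Lambda$. We take $\Lambda$ larger than a
suitable such factor. In particular $\alpha\le1/(2L)$, $\beta\le1/L$ and
$\eta\le1$. Let $\E_t$ condition on all rounds before $t$.

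Put $S[\z_t]=\sum_{t=0}^{T-1}\E\|\z_t\|^2$. All such sums below are finite,
since the estimators grow at most linearly in mean square. If
$\|\z_{t+1}\|\le\|\z_t'\|+\|\w_t\|$ and
$\E\|\z'_t\|^2\le(1-\vartheta)^2\E\|\z_t\|^2$, then Young's inequality and
summation give
\begin{equation}\label{eq:contr}
S[\z_t]\le\E\|\z_0\|^2/\vartheta+S[\w_t]/\vartheta^2 .
\end{equation}

Let $\bd_t=\Pi\x_t$ and $\br_{i,t}=\y_{i,t}-\y_i^*(\bar\x_t)$. Let $\e_t$
stack the differences between $\p_{i,t},\bv_{i,t}$ and the means of the
corresponding stochastic estimators at $(\x_{i,t},\y_{i,t})$. Define
\begin{gather*}
G=S[\nabla l(\bar\x_t)],\quad P=S[\bar\p_t],\quad Q=S[\p_t-\p_{t-1}],\\
D=S[\bd_t],\quad Y=S[\br_t],\quad E=S[\e_t],\\
V=S[\x_{t+1}-\x_t]+S[\y_{t+1}-\y_t],\\
Z=D+Y+E,\quad F=\max_{t\le T}\E[l(\bar\x_t)-l^*].
\end{gather*}
Then $\sum_{t<T}\E\mathfrak M_t\lesssim G+D+Y$. Steps 1--4 prove part (b).

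\smallskip
\emph{Step 1) Descent at the two levels:}

\begin{lemma}\label{lem:desc}
We have
\begin{align}
G+P+F/\alpha&\lesssim1/\alpha+Z,\label{eq:desc}\\
Y&\lesssim1/\beta+D+E+\Lambda^{-2}P.\label{eq:Y}
\end{align}
\end{lemma}

\begin{proof}
Smoothness gives
\begin{multline*}
l(\bar\x_{t+1})\le l(\bar\x_t)-\tfrac\alpha2\|\nabla l(\bar\x_t)\|^2
-\tfrac\alpha4\|\bar\p_t\|^2\\
+\tfrac\alpha2\|\bar\p_t-\nabla l(\bar\x_t)\|^2 .
\end{multline*}
By Lemma~\ref{lem:known}, the last norm is
$\lesssim\|\e_t\|+\|\bd_t\|+\|\br_t\|+1/T$. Summing up to $T$, and up to
the time that attains $F$, proves~\eqref{eq:desc}. An exact gradient step
on $g_i(\bar\x_t,\cdot)$ contracts by $1-\mu_g\beta$. Hence
\begin{multline*}
\|\br_{t+1}\|\le(1-\mu_g\beta)\|\br_t\|\\
+\mathcal O(\beta\|\bd_t\|+\beta\|\e_t\|+\alpha\|\bar\p_t\|),
\end{multline*}
and~\eqref{eq:contr} gives~\eqref{eq:Y}.
\end{proof}

\emph{Step 2) Errors of the momentum estimators:}

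\begin{lemma}\label{lem:mom}
We have $E\lesssim\log T+\eta T+V/\eta$ and $Q\lesssim1+\eta T+E+V$.
\end{lemma}

\begin{proof}
Let $V_t=\E\|\x_t-\x_{t-1}\|^2+\E\|\y_t-\y_{t-1}\|^2$, with $V_0=0$. The
vector $\e_t-(1-\eta_t)\e_{t-1}$ has conditional mean zero. It is $\eta_t$
times a sampling error plus $1-\eta_t$ times a centered same-sample
difference. Thus
\[
\E\|\e_t\|^2\le(1-\eta_t)^2\E\|\e_{t-1}\|^2+\mathcal O(\eta_t^2+V_t).
\]
Since $(1-\eta_t)\eta_{t-1}\le\eta_t$, induction shows that the terms
$\eta_t^2$ contribute $\mathcal O(\eta_t)$ at time $t$. The terms $V_t$
contribute $\mathcal O(V/\eta)$ in total. This bounds $E$.

For $t\ge1$, the increment $\p_{i,t}-\p_{i,t-1}$ is a same-sample
difference plus
$\eta_t(\hat\nabla f_i(\x_{i,t-1},\y_{i,t-1};\bar\xi_{i,t})-\p_{i,t-1})$.
Its mean square is $\lesssim V_t+\eta_t^2+\E\|\e_{t-1}\|^2$. Also
$\E\|\p_0\|^2\lesssim1$. Summing bounds $Q$.
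\end{proof}

\emph{Step 3) Disagreement and its velocity:}
The point of the next lemma is that disagreement enters $V$ only through
the small factors $\beta^2$ and $\hat q$.

\begin{lemma}\label{lem:net}
Both methods satisfy
\begin{equation}\label{eq:V}
V\lesssim\alpha^2(P+Q)+\beta^2Z+\hat qD .
\end{equation}
Moreover, $D\lesssim\alpha^2Q$ for \alg, and
$D\lesssim\alpha^2(T(1+F)+Z)$ for M-SGD.
\end{lemma}

\begin{proof}
The averages and the lower-level steps contribute
$\mathcal O(\alpha^2P+\beta^2Z)$ to $V$. It remains to bound $S[\w_t]$,
where $\w_t=\bd_{t+1}-\bd_t$.

For \alg, \eqref{eq:mix} and~\eqref{eq:contr} give $S[\Pi\bu_t]\lesssim Q$,
and then $D\lesssim\alpha^2Q$. Since
$\w_t=(\M_t-\I)\bd_t-\alpha\Pi\bu_t$, also $S[\w_t]\lesssim\alpha^2Q$.

For M-SGD, $\bd_{t+1}=\M_t\bd_t-\alpha\Pi\p_t$, so
$D\lesssim\alpha^2S[\p_t]$. Assumption~\ref{as:het} gives
$S[\p_t]\lesssim T(1+F)+Z$. With $\bd_{-1}=\w_{-1}=\mathbf0$, subtracting
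consecutive updates gives
\begin{multline*}
\w_t=\M\w_{t-1}-\alpha\Pi(\p_t-\p_{t-1})\\
+(\M_t-\M)\bd_t-(\M_{t-1}-\M)\bd_{t-1}.
\end{multline*}
As $\M_t$ is independent of $\bd_t$, \eqref{eq:mix} and~\eqref{eq:contr}
yield $S[\w_t]\lesssim\alpha^2Q+qD$.
\end{proof}

\emph{Step 4) Proof of Theorem~\ref{thm:up}(b):}
Insert the bound on $Q$ in~\eqref{eq:V} and absorb $\alpha^2V$:
\[
V\lesssim\alpha^2(1+\eta T+P+\Lambda^2Z)+\hat qD .
\]
For \alg{} this gives $Q\lesssim T+P+Z$. So both methods have
$D\lesssim\alpha^2(T(1+F)+P+Z)$. Now use $\alpha^2/\eta\le\Lambda^{-4}$ and
$\hat q\alpha^2/\eta\le\alpha\sqrt{\hat q}$ in Lemma~\ref{lem:mom}, and
add~\eqref{eq:Y}:
\begin{multline*}
Z\lesssim1/\alpha+\log T+\eta T+\Lambda^{-2}(P+Z)\\
+(\alpha^2+\alpha\sqrt{\hat q})\big(T(1+F)+P+Z\big).
\end{multline*}
Our parameters satisfy $\log T+\eta T\lesssim1/\alpha$,
$\alpha\le\Lambda^{-2}$ and
$(\alpha^2+\alpha\sqrt{\hat q})T\le2\Lambda^{-4}/\alpha$. Together
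with~\eqref{eq:desc}, this gives
\[
G+P+Z+F/\alpha\lesssim1/\alpha+\Lambda^{-2}(P+Z+F/\alpha).
\]
For large $\Lambda$ the last term is absorbed. Hence
$G+Z\lesssim1/\alpha$, which is the claim.\hfill$\square$

\smallskip
\emph{Step 5) Proof of Theorem~\ref{thm:up}(a):}
Let $\bh_t=\E_t\bar\p_t$ and $P'=S[\bh_t]$. The conditional variance of
$\bar\p_t$ is $\mathcal O(1)$, so the descent argument gives
\[
G+P'\lesssim1/\alpha+\alpha T+D+Y .
\]
A Taylor expansion of $\y_i^*$ at $\bar\x_t-\alpha\bh_t$ shows that
$\|\E_t\y_i^*(\bar\x_{t+1})-\y_i^*(\bar\x_t)\|
\lesssim\alpha\|\bh_t\|+\alpha^2$. Therefore
\[
\|\E_t\br_{t+1}\|\le(1-\mu_g\beta)\|\br_t\|
+\mathcal O(\beta\|\bd_t\|+\alpha\|\bh_t\|+\alpha^2).
\]
The conditional variance of $\br_{t+1}$ is $\mathcal O(\beta^2)$. Young's
inequality and summation give
\[
Y\lesssim1/\beta+\beta T+D+\Lambda^{-2}P'.
\]
In place of Assumption~\ref{as:het}, we use
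$\|\nabla l_i(\bar\x_t)\|\lesssim1+\|\bar\x_t-\bar\x_0\|$. Cauchy--Schwarz
and orthogonality of the noise terms give
$\E\|\bar\x_t-\bar\x_0\|^2\lesssim\alpha^2T(P'+1)$. Hence
\[
D\lesssim\alpha^2S[\p_t]\lesssim\alpha^2(T+D+Y)+(\alpha^2T)^2(P'+1).
\]
Since $\alpha^2T=\Lambda^{-4}$, the three bounds combine to
\[
G+P'+D+Y\lesssim1/\alpha+\Lambda^{-2}(P'+D+Y).
\]
Absorbing the last term completes the proof.\hfill$\square$

\subsection{Proof of the Lower Bounds}

Now $c$ and $C$ denote positive constants that depend only on $\M$. One
coordinate of the instance descends a constant slope $s$ for all $T$
rounds. The objective can nevertheless be bounded below, because the errors
of the algorithm raise the other coordinates at least as fast. We call that
rise the \emph{stored energy}.

\smallskip
\emph{Step 1) The instance:}
For a parameter $R\in[1,T^{1/3}]$, put
\begin{gather*}
s=(RT)^{-1/4},\qquad\delta=s^2R=\sqrt{R/T}\le T^{-1/3},\\
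\kappa=\min\{M_{\min},1-\lambda\}/7,\qquad h=M_{\min}/(10R).
\end{gather*}
We take $R=1$ in parts (a) and (c). In part (b) we take $R=T^{1/3}$ or
$R=q^{-1/2}$, so that $s^2=T^{-2/3}$ or $s^2=q^{1/4}T^{-1/2}$. Let
$\bth\perp\mathbf1$ be a unit eigenvector of $\M$ for $\lambda_2$.

The upper-level variable is $\x=(a,z,b,\w)$ and starts at zero. Here
$a,z,b$ are scalars, and $\w$ consists of $20m^2T^2$ \emph{cells}
$\w_j\in\mathbb R^4$. The coordinate $b$, and every term containing it, is
present only in part (a). Define $\varphi$ on $[0,\infty)$ and $H$ on
$\mathbb R$, both with minimum zero, by
\begin{align*}
\varphi'(r)&=h\,\mathrm{dist}\big(r,\{2^k:k\in\mathbb Z\}\big),\\
H'(b)&=\max\{-s,\min\{s,\kappa(b-1/s)-s\}\}.
\end{align*}
Thus $\varphi$ is a staircase with a critical point at every scale. Its
derivative is $h$-Lipschitz, $0\le\varphi'(r)\le hr$, and
$\varphi(2^k)=h4^k/12$. In particular $\varphi(r)\ge hr^2/48$. Also
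$H(0)\le C$ and $H(b)\ge sb-C$.

Fix a smooth $\psi$ with $|\psi|\le1$ that is the identity on $[-1/2,1/2]$
and is locally constant outside $[-2,2]$. With $B\ge1$ chosen in Step 6,
let
\begin{align*}
W&=B+H(b)+\textstyle\sum_j\varphi(\|\w_j\|),\\
l_i(\x)&=W-W\psi(sa/W)+\tfrac\kappa2(z-\theta_i)^2
+\tfrac\kappa2\theta_ib^2 .
\end{align*}
A sample $\xi$ is a uniform cell index $j$ and an independent fair sign:
\begin{align*}
f_i(\x,y;\xi)&=l_i(\x)\pm\langle\nu(a,z),\sin\w_j\rangle,\\
\nu(a,z)&=(\cos a,\sin a,\cos z,\sin z)/\sqrt2,
\end{align*}
where the sine acts entrywise. Let $g_i=y^2/2$ and $y_{i,0}=0$. Then
$\hat\nabla f_i=\nabla_\x f_i$, and the lower level plays no role.

We check the assumptions. The function $W$ is $1$-smooth, and
$\|\nabla W\|^2\le48W$. The map $(W,r)\mapsto W\psi(r/W)$ has bounded
gradient and Hessian of order $1/W$. By the chain rule, $l_i$ is smooth
with an absolute constant. The noise term has mean zero and bounded first
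and second derivatives. Finally $l\ge0$, because $\sum_i\theta_i=0$. When
$b$ is absent, $l_i\ge0$ and $\|\nabla l_i-\nabla l\|\le\kappa$.

The \emph{free run} is M-SGD with $W\psi(sa/W)$ replaced by $sa$, using the
same samples and links. Suppose all its points $\x_{i,t}$ and $\bar\x_t$
satisfy
\begin{equation}\label{eq:goal}
W>2s|a| .
\end{equation}
Then, by induction, it coincides with the true run, and
$\partial_al(\bar\x_t)=-s$ for all $t\le T$. So it suffices to
establish~\eqref{eq:goal}.

\smallskip
\emph{Step 2) Dynamics of the free run:}
With probability at least $39/40$, the $mT$ sampled cells are distinct.
Condition on such samples. A cell is zero until it is drawn, so the
sampling error in the gradient lies entirely in that cell. Hence $a,z,b$
follow exact gradients. With $A_t=\sum_{r<t}\alpha_r$, every agent has
$a_{i,t}=sA_t$, and
\begin{equation}\label{eq:z}
\z_{t+1}=(\M_t-\kappa\alpha_t\I)\z_t+\kappa\alpha_t\bth .
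\end{equation}
Each entry is a convex combination, so $\z_t\in[-1,1]^m$. Also
$\z_t\perp\mathbf1$ and $\|\M_t-\kappa\alpha_t\I\|\le1$. Put
$\Delta_t=\z_{t+1}-\z_t$ and $\nu_{i,t}=\nu(a_{i,t},z_{i,t})$.

In round $\sigma$, the error $\p_i-\nabla l_i$ of agent $i$ is multiplied
by $1-\eta_\sigma$, and the newly drawn cell receives the \emph{kick}
$\n_{i,\sigma}=\pm(\nu_{i,\sigma}-(1-\eta_\sigma)\nu_{i,\sigma-1})$. Since
$\nu$ is a unit vector,
\begin{equation}\label{eq:kick}
\|\n_{i,\sigma}\|^2=\eta_\sigma^2
+(1-\eta_\sigma)\|\nu_{i,\sigma}-\nu_{i,\sigma-1}\|^2 .
\end{equation}
The increments of $a$ and $z$ have size at most $2$, so
\begin{equation}\label{eq:nu}
\textstyle\sum_i\|\nu_{i,t+1}-\nu_{i,t}\|^2
\ge\frac14(s^2\alpha_t^2+\|\Delta_t\|^2).
\end{equation}
Let $\pi_{\sigma,t}=\prod_{\sigma<r\le t}(1-\eta_r)$. The $m$ copies of the
kicked cell move along the ray through $-\n_{i,\sigma}$. Their lengths
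satisfy $\brho_\sigma=\mathbf0$ and
\begin{equation}\label{eq:cell}
\brho_{t+1}=\M_t\brho_t-\alpha_t\varphi'(\brho_t)
+\alpha_t\pi_{\sigma,t}\|\n_{i,\sigma}\|\mathbf1_i,
\end{equation}
where $\mathbf1_i$ is the $i$th coordinate vector. They stay on the ray
because $h\le M_{\min}/2$ gives $\brho_{t+1}\ge\M_t\brho_t/2\ge\mathbf0$
entrywise.

\smallskip
\emph{Step 3) Energy stored by the momentum errors:}
The \emph{mass} of a set of rounds is the sum of its step-sizes. Split the
rounds into consecutive \emph{windows}, each made of four parts:
a shortest stretch $\mathcal I=[t_0,t_1)$ of mass at least $R$;
the round $t_1$;
a shortest stretch $\mathcal J=[t_1+1,t_2)$ of mass at least $R$;
and $m$ further rounds.
The first three parts have mass at most $5R$. Let $\ell_k$ be the length of
window $k$, and $N_t$ the number of windows completed before round $t$.
Allowing for an unfinished window,
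\begin{equation}\label{eq:mass}
s^2A_t\le(m+5)\delta(N_t+1).
\end{equation}
A window is \emph{clean} if no link fails in its last $m$ rounds. This has
probability at least $2^{-m|\mathcal L|}$, independently of earlier rounds.

For $\sigma\in[t_0,t_2)$ let
$\Gamma_\sigma=\sum_{t\in\mathcal J,\,t\ge\sigma}\alpha_t\pi_{\sigma,t}$.
The telescoping identity
$\sum_{\sigma=t_0}^t\eta_\sigma\pi_{\sigma,t}+\pi_{t_0-1,t}=1$ gives
\begin{equation}\label{eq:split}
\sum_\sigma\eta_\sigma\Gamma_\sigma
+\sum_{t\in\mathcal J}\alpha_t\pi_{t_0-1,t}\ge R .
\end{equation}
Call the window \emph{forgetful} if the first sum is at least $R/2$, and
\emph{retentive} otherwise. The type depends only on the schedule. The
first window is forgetful because $\eta_0=1$. Define
\[
X_k=\begin{cases}
R/\ell_k,&\text{forgetful},\\
R\sum_{t=t_0-1}^{t_1}(s^2\alpha_t^2+\|\Delta_t\|^2),&\text{retentive}.
\end{cases}
\]

\begin{lemma}\label{lem:store}
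At every $\x_{i,t}$ and at $\bar\x_t$,
\[
\sum_j\varphi(\|\w_j\|)\ge c\sum_{k\le N_t,\ k\ \mathrm{clean}}X_k .
\]
\end{lemma}

\begin{proof}
Consider the cell kicked by agent $i$ in round $\sigma\in[t_0,t_2)$ of a
clean window. In~\eqref{eq:cell}, mixing preserves $\mathbf1^\top\brho_t$,
and the gradient term removes at most the fraction $h\alpha_t$ of it. Since
$5Rh\le1/2$,
\[
\mathbf1^\top\brho_{t_2}\ge\|\n_{i,\sigma}\|\Gamma_\sigma/2 .
\]
All entries of $\M^m$ are at least $M_{\min}^m$. So at the end of the
window, every copy has length at least $c\|\n_{i,\sigma}\|\Gamma_\sigma$.

If this bound is positive, round it down to a power of two, $r$. Then
$\varphi'(r)=0$, so $\varphi'(\varrho)\le h(\varrho-r)$ for $\varrho\ge r$.
By~\eqref{eq:cell}, $\brho_t\ge r\mathbf1$ implies
\[
\brho_{t+1}-r\mathbf1\ge(\M_t-h\alpha_t\I)(\brho_t-r\mathbf1)\ge\mathbf0 .
\]
Thus all copies, and their average, keep length at least $r$ forever,
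whatever the later steps and failures are. The cell contributes at least
$(c/R)\|\n_{i,\sigma}\|^2\Gamma_\sigma^2$.

In a forgetful window, \eqref{eq:kick} and Cauchy--Schwarz give
$\sum_\sigma\|\n_{i,\sigma}\|^2\Gamma_\sigma^2\ge R^2/(4\ell_k)$. In a
retentive window, \eqref{eq:split} shows that every
$\sigma\in[t_0,t_1+1]$ satisfies
\[
(1-\eta_\sigma)\Gamma_\sigma
\ge\sum_{t\in\mathcal J}\alpha_t\pi_{t_0-1,t}\ge R/2 .
\]
Hence
$\|\n_{i,\sigma}\|^2\Gamma_\sigma^2
\ge R^2\|\nu_{i,\sigma}-\nu_{i,\sigma-1}\|^2/4$.
Sum over these distinct cells and apply~\eqref{eq:nu}.
\end{proof}

\emph{Step 4) Energy stored by the drift:}

\begin{lemma}\label{lem:drift}
In part (a), at every $\x_{i,t}$ and at $\bar\x_t$,
\[
H(b)\ge c\!\!\sum_{1\le r<t:\ A_{r-1}\ge s^{-2}}\!\!\alpha_r\alpha_{r-1}
-s^2A_t-C .
\]
\end{lemma}

\begin{proof}
Let $\chi_t=-\langle\bth,\bb_t\rangle$ and $d_t=\|\Pi\bb_t\|$. Agent $i$
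has gradient $\kappa\theta_ib_{i,t}+H'(b_{i,t})$ in this coordinate, and
$H'$ is $\kappa$-Lipschitz. Projecting the update on $\mathbf1$, on $\bth$
and on $\mathbf1^\perp$ gives
\begin{align*}
\bar b_{t+1}&=\bar b_t
+\tfrac{\alpha_t}m\big(\kappa\chi_t-\textstyle\sum_iH'(b_{i,t})\big),\\
\chi_{t+1}&\ge\lambda_2\chi_t+\kappa\alpha_t(\bar b_t-2d_t),\\
d_{t+1}&\le\lambda d_t+\kappa(|\bar b_t|+2d_t).
\end{align*}
We claim that $d_t\le\bar b_t/4$ and $\chi_t\ge0$ for all $t$. Both hold at
$t=0$. Suppose they hold at $t$. All copies are then nonnegative, and
$H'(b)\le\kappa b$ for $b\ge0$, so $\bar b_{t+1}\ge(1-\kappa)\bar b_t$.
Therefore $d_{t+1}\le(\lambda+6\kappa)\bar b_t/4\le\bar b_{t+1}/4$. Since
$\lambda_2\ge0$, also
\begin{equation}\label{eq:chi}
\chi_{t+1}\ge\kappa\alpha_t\bar b_t/2\ge0 .
\end{equation}
This proves the claim.

If $\bar b_t\le4/(5s)$, all copies are at most $1/s$, so
$\bar b_{t+1}\ge\bar b_t+s\alpha_t$. Otherwise
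$\bar b_{t+1}\ge(1-\kappa)\bar b_t\ge1/(2s)$. Hence
$\bar b_t\ge\min\{sA_t,1/(2s)\}$.

In every round, $s\bar b_{r+1}\ge s\bar b_r-s^2\alpha_r$. If
$A_{r-1}\ge s^{-2}$, then~\eqref{eq:chi} adds
$\kappa^2\alpha_r\alpha_{r-1}/(4m)$ to the right side. Sum over $r<t$, and
use $b_{i,t}\ge3\bar b_t/4$ and $H(b)\ge sb-C$.
\end{proof}

\emph{Step 5) Every schedule stores enough energy:}

\begin{lemma}\label{lem:pay}
There is $c_1>0$, depending only on $\M$, such that the following holds.
Let $\Lambda\ge1$ and $T\ge\Lambda^3$. If the choice $R=q^{-1/2}$ is used,
assume also $q\ge\Lambda s^2$. Then, with probability at least $0.95$,
\[
W\ge B+c_1\Lambda\delta N_t-s^2A_t-C\Lambda^2
\]
at every $\x_{i,t}$ and $\bar\x_t$ with $t\le T$.
\end{lemma}

\begin{proof}
Let $\tau_k=\max\{0,\Lambda\delta-\Lambda^2\ell_k/T\}$, which is at most
$1$. The AM--GM inequality and $\sum_k\ell_k\le T$ give
\begin{equation}\label{eq:tau}
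R/\ell_k\ge\tau_k,\qquad
\sum_{k\le N}\tau_k\ge\Lambda\delta N-\Lambda^2 .
\end{equation}
So $X_k\ge\tau_k$ in a forgetful window. In every window, Cauchy--Schwarz
gives $\sum_{t\in\mathcal I}\alpha_t^2\ge R^2/\ell_k$.

\emph{Part (a).} Here $R=1$, $\delta=s^2$, and all windows are clean.
From~\eqref{eq:z}, $\|\z_t\|\le\kappa/(1-\lambda-\kappa)\le1/6$, and for
$t\ge1$,
\[
\Delta_t=(\M-\kappa\alpha_{t-1}\I)\Delta_{t-1}
+\kappa(\alpha_t-\alpha_{t-1})(\bth-\z_t).
\]
Hence $|\alpha_t-\alpha_{t-1}|\le C(\|\Delta_t\|+\|\Delta_{t-1}\|)$.
By~\eqref{eq:dich}, every window after the first, of either type, satisfies
\[
X_k+\sum_{t\in\mathcal I}\alpha_t\alpha_{t-1}\ge c/\ell_k\ge c\tau_k .
\]
Each window has mass at least $2$. So all but the first $2/\delta$ windows
have $A_{t_0-1}\ge s^{-2}$, and the excluded ones have
$\sum\tau_k\le2\Lambda$. Lemmas~\ref{lem:store} and~\ref{lem:drift}
and~\eqref{eq:tau} give the claim.

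\emph{Parts (b) and (c).} We first show that, conditionally on the rounds
before window $k$,
\begin{equation}\label{eq:laplace}
\E e^{-X_k}\le e^{-c\tau_k}.
\end{equation}
This is clear for forgetful windows, and in part (c) there are no others.
If $R=T^{1/3}$, then $s^2R^2=1$, so a retentive window has
$X_k\ge s^2R^3/\ell_k\ge\tau_k$.

It remains to treat retentive windows with $R=q^{-1/2}$. Since
$\z_t\perp\mathbf1$ and $\mathcal G$ is connected, some link $(i,j)$ has
$|z_{i,t}-z_{j,t}|\ge c\|\z_t\|$. Consider two outcomes of round $t$: no
link fails, or only $(i,j)$ fails. Each has probability at least $cq$, and
the two values of $\z_{t+1}$ differ by at least $c\|\z_t\|$. So one of them
has $\|\Delta_t\|\ge c\|\z_t\|$. Thus $U_t=\min\{1,R\|\Delta_t\|^2\}$
satisfies
\[
\E_tU_t\ge cq\min\{1,R\|\z_t\|^2\}.
\]
By~\eqref{eq:z}, $\kappa\alpha_t\le\|\z_t\|+\|\z_{t+1}\|$ on every sample
path. Moreover,
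\[
q\min\{1,R\alpha_t^2\}=\min\{q,\alpha_t^2/R\}
\ge\Lambda s^2\alpha_t-\Lambda^2/T,
\]
by $q\ge\Lambda s^2$ and AM--GM. Summing over $\mathcal I$ shows that
$\sum_{t=t_0}^{t_1}\E_tU_t\ge c\tau_k$ on every path. As
$e^{-U}\le1-U/2$ on $[0,1]$, the process
$\exp\big(\sum_t(\frac12\E_tU_t-U_t)\big)$ is a supermartingale. Since
$X_k\ge\sum_{t=t_0}^{t_1}U_t$, this proves~\eqref{eq:laplace}.

Let $X_k'=X_k$ if window $k$ is clean, and $X'_k=0$ otherwise. Cleanness is
independent of $X_k$ and of the past, and $\tau_k\le1$.
So~\eqref{eq:laplace} holds for $X_k'$ with a smaller $c$. Hence
$\exp\big(\sum_{k\le N}(c\tau_k-X_k')\big)$ is a nonnegative
supermartingale. By Ville's inequality, with probability at least
$1-e^{-3}>0.95$,
\[
\sum_{k\le N}X_k'\ge c\sum_{k\le N}\tau_k-3\quad\text{for all }N .
\]
Lemma~\ref{lem:store} and~\eqref{eq:tau} finish the proof.
\end{proof}

\emph{Step 6) Proof of Theorem~\ref{thm:low}:}
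With $c_1$ and $C$ from Lemma~\ref{lem:pay}, choose
\[
\Lambda=\max\{1,3(m+5)/c_1\},\quad B=C\Lambda^2+3(m+5)+2\Lambda^3 .
\]
In part (b), use $R=q^{-1/2}$ if $q^{3/4}\sqrt T\ge\Lambda$. This condition
says that $q\ge\Lambda s^2$, and it implies $R\le T^{1/3}$. Otherwise
$q^{1/4}T^{-1/2}\le\Lambda^{1/3}T^{-2/3}$, and we use $R=T^{1/3}$. In all
cases $s^2\ge c\,\epsilon_T$.

Recall that $s|a|=s^2A_t$. If $T<\Lambda^3$, then~\eqref{eq:goal} holds
because $2s^2A_t\le2T<B\le W$. Otherwise it follows from
Lemma~\ref{lem:pay} and~\eqref{eq:mass}. So, with probability at least
$0.9$, we have $\|\nabla l(\bar\x_t)\|\ge s$ for all $t\le T$.

Finally, $l(\mathbf0)-l^*\le C$. Replace $f_i(\x,y;\xi)$ by
$\vartheta^2f_i(\x/\vartheta,y;\xi)$, with $\vartheta\le1$ depending only
on $\M$. This multiplies the iterates and gradients by $\vartheta$ and
preserves smoothness. For small $\vartheta$ it makes the initial gap at
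most $1$.\hfill$\square$

\smallskip
\emph{Step 7) Proof of Corollary~\ref{cor}:}
For (a), delete $z$, $\w$ and the noise. Monotonicity gives
$\sum_{t\in\mathcal I}\alpha_t\alpha_{t-1}\ge1/\ell_k$ in every window
after the first. So Lemma~\ref{lem:drift} alone yields Lemma~\ref{lem:pay},
and Step 6 applies.

For (b), take $f_i=\kappa\theta_ib^2/2$, so that $l\equiv0$, and start at
$b=1$. The induction in Lemma~\ref{lem:drift} holds with $H\equiv0$. Thus
$\bar b_t$ is non-decreasing, and~\eqref{eq:chi} gives
$\bar b_{t+1}\ge(1+c\alpha_t\alpha_{t-1})\bar b_{t-1}$. Hence
$\bar b_t\ge\exp(\Omega(t^{1/3}))$. The claim follows from
$\mathfrak M_{t+1}\ge\chi_{t+1}^2\ge(\kappa\alpha_t\bar b_t/2)^2$.
\hfill$\square$

\section{Conclusion}\label{sec:concl}

We determined what is lost when gradient tracking is removed from \alg.
With reliable links and local objectives that are bounded below, the
exponent $3/2$ survives. Without the bound on the local objectives, or with
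a fixed positive failure rate, the exponent becomes $2$, as if there were
no momentum. \alg{} itself is unaffected in both cases. Our lower bounds
concern the M-SGD recursion with deterministic schedules, not every method
that sends one vector. Since the hard instances have a trivial lower level,
the bounds also hold for single-level problems. Open directions include
i) the sharp dependence on $m$ and $\lambda$, which we treated as
constants, and ii) schedules that react to observed gradients or link
failures.

\end{document}
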